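# ONE ROTATION CONTROLS THE EQUIVARIANCE ERROR OF GRID-EQUIVARIANT NETWORKS IN EVERY DIMENSION $n\ge3$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Steerable CNNs are designed for continuous symmetries, but their voxel implementations generally retain only the symmetries of the grid. The remaining error is measured on a few rotations, with no guarantee for the others. We prove that one rotation is enough when $n\ge3$. Consider inputs in uniformly random orientation and any square-integrable map that is equivariant to the rotations of the cubic grid. Its mean squared equivariance error, averaged over $\mathrm{SO}(n)$, is at most $25/6$ times its error under one explicit rotation. No band-limit or smoothness is assumed. If the map also commutes with integer translations, the result extends to rigid motions. For a second fixed rotation, the ratio of the two errors is $1\pm n^{-1/3+o(1)}$, uniformly over all such maps. For maps with no built-in symmetry, two rotations control the rotation error up to an absolute constant when $n$ is large. In three dimensions, we find optimal constants for natural tests of octahedral, icosahedral and axial models. The proofs combine Ramanujan bounds with the exact spectral gap of a parallel block version of Kac's walk.

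## 1 INTRODUCTION

An equivariant network commutes with a group of transformations of its input. Euclidean steerable CNNs achieve this by constraining their kernels, and Cesa et al. (2022) give a program that solves the constraint for every compact $G\le\mathrm O(n)$. Much of their work concerns what survives discretization. Sampling the filters and the non-linearities breaks continuous equivariance, although a careful design keeps the 24 rotations of the voxel grid exact.

Finite sets of rotations stand in for the continuous group at several points of that program. Intertwiners are computed from a few sampled group elements. Training on rotated shapes is augmented with the grid rotations. The model with the best mean accuracy on these shapes is built for the icosahedral group.

This raises a basic question: *can the behaviour of a network under a few fixed rotations guarantee its behaviour under all of them?* For a given network, random rotations estimate the average error. A fixed test must also work for a network that was trained to pass it. Density of the generated subgroup only settles the case of zero error, and continuity arguments give constants that deteriorate with the band-limit. In the plane, no finite test works.

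**Contributions and Outline** We show that the plane is the exception. For $n\ge3$, Theorem 2.1 bounds the full error of every grid-equivariant map by $25/6$ times its error under a single rotation. It also shows that, as $n$ grows, a single rotation can reproduce the full average up to a factor tending to one. The main tool is Theorem 2.3, an exact formula for a spectral gap. Theorem 2.4 treats maps with no symmetry. Sec. 3 describes the resulting test, Sec. 4 discusses earlier work, and Sec. 5 gives optimal constants for groups used by Cesa et al. (2022). All proofs are in the Appendix.

## 2 THE THEORY OF FINITE EQUIVARIANCE TESTS

Sec. 2.1 defines the errors to be compared, and Sec. 2.2 states the results.

### 2.1 EQUIVARIANCE ERRORS

Let $W=W_n$ be the group of signed permutation matrices of determinant one. These are the rotations preserving $\mathbb Z^n$, and $W_3$ is the octahedral group $\mathrm O$.

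Let $\Phi:\mathcal X\to\mathcal Y$ be a map, where $\mathrm{SE}(n)$ acts on $\mathcal X$ and acts unitarily on the separable Hilbert space $\mathcal Y$. Voxelization is considered part of $\Phi$. An object $x$ is drawn from an arbitrary distribution and is placed in a random pose $g$. There are two settings.

- **(R) Rotations.** The pose is uniform in $\mathrm{SO}(n)$, and only $\mathrm{SO}(n)$ needs to act. We call $\Phi$ *grid-equivariant* if it commutes with $W$.
- **(E) Rigid motions.** The pose also has a translation, uniform in a centered ball whose radius tends to infinity. We call $\Phi$ *grid-equivariant* if it commutes with $\mathbb Z^n\rtimes W$.

The error under a transformation $h$ and the full error are

$$\operatorname{err}(h)=\mathbb E_{x,g}\,\|\Phi(hg.x)-h.\Phi(g.x)\|^2,\qquad \operatorname{Err}=\int_{\mathrm{SO}(n)}\operatorname{err}(h)\,dh. \tag{1}$$

For a classifier with one-hot outputs, $\operatorname{err}(h)$ is twice the probability that $h$ changes the prediction.

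**Pose Function** Put $F(g)=g^{-1}.\Phi(g.x)$, viewed as an element of the space of square-integrable functions of $x$. Our only regularity assumption is that $F$ is measurable and locally square-integrable. Equivariance makes $F$ constant. In setting (R), and for grid-equivariant maps in setting (E), $\operatorname{Err}$ is twice the variance of $F$ (Lemma E.1). In setting (E), it therefore also accounts for sub-voxel shifts.

### 2.2 A ONE-ROTATION THEOREM

For $h\in\mathrm{SO}(3)$, let $h^{(n)}=\operatorname{diag}(h,\dots,h,\mathrm{Id})\in\mathrm{SO}(n)$, with $\lfloor n/3\rfloor$ copies of $h$. Let $\sigma$ be the half-turn about the axis $(2-\sqrt2,\,1,\,1+\sqrt2)$, a rotation introduced by Parzanchevski & Sarnak (2018). Set $\tau_n=\sigma^{(n)}$.

**Theorem 2.1** (One Rotation). *Let $n\ge3$, and let $\Phi$ be grid-equivariant in setting (R) or (E).*

1. *We have*
$$\operatorname{Err}\le\tfrac{25}{6}\operatorname{err}(\tau_n).$$
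*Moreover, $\operatorname{err}(h)\le\frac{25}{3}\operatorname{err}(\tau_n)$ for every rotation $h$, and in setting (E) for every $h\in\mathrm{SE}(n)$.*
2. *For $n=3$, the smallest constant that can replace $25/6$ is $12/(12-\sqrt{23})<5/3$.*
3. *There are $\tau_n^*\in\mathrm{SO}(n)$ and $\varepsilon_n=n^{-1/3+o(1)}$, independent of $\Phi$ and of the data, such that*
$$|\operatorname{err}(\tau_n^*)-\operatorname{Err}|\le\varepsilon_n\operatorname{Err}.$$

Call a unitary representation of $\mathrm{SO}(n)$ *centered* if it has no non-zero invariant vector. For a closed subgroup $G$, let $P_G$ be the orthogonal projection onto the $G$-invariant vectors. Theorem 2.1 rests on the following bounds.

**Theorem 2.2** (Spectral Form). *For $n\ge3$, in every centered representation of $\mathrm{SO}(n)$,*

$$\|P_W\tau_nP_W\|\le\tfrac{19}{25},\qquad \|P_W\tau_n^*P_W\|\le\varepsilon_n .$$

Both rotations are block-diagonal. The next theorem determines how much of a $W$-invariant vector the blocks can detect.

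**Theorem 2.3** (Exact Gap of the Block Walk). *Let $n\ge3$, $k\ge2$, $m\ge1$ and $km\le n$, with $(n,k,m)\ne(4,2,2)$. Choose $m$ disjoint sets of $k$ coordinates uniformly at random, and let $L\cong\mathrm{SO}(k)^m$ be the product of their rotation groups. In every centered representation,*

$$\|\mathbb E\,P_L\|\le1-\gamma,\qquad \gamma=\frac{km}{n}\cdot\frac{k-1}{k+2}\cdot\frac{n+2}{n-1}. \tag{2}$$

*Equality holds for the mean-zero functions on the sphere. Consequently, $\|P_WP_LP_W\|\le1-\gamma$ for each fixed choice of blocks.*

Without built-in symmetry, a second rotation is needed.

**Theorem 2.4** (Two Rotations). *There are absolute constants $n_0$ and $C$ with the following property. For each $n\ge n_0$, there are $a,b\in\mathrm{SO}(n)$ such that every $\Phi$ in setting (R) satisfies $\operatorname{Err}\le C(\operatorname{err}(a)+\operatorname{err}(b))$. No single rotation has this property.*

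**Example 1: Steerable Kernels** Let $\mathrm{SO}(n)$ act on square-integrable kernels by $(g.K)(y)=\rho_{\rm out}(g)K(g^{-1}y)\rho_{\rm in}(g)^{-1}$. By Theorem 2.2, a $W$-steerable kernel lies within $\frac32\|\tau_n.K-K\|$ of an $\mathrm{SO}(n)$-steerable one. This holds for all orthogonal feature types, all frequencies and all $n\ge3$.

**Example 2: The Plane** Fix rotation angles $\theta_1,\dots,\theta_s$ and $\delta>0$. Dirichlet's approximation theorem gives an integer $j\ge1$ such that every $4j\theta_l$ is within $\delta$ of $2\pi\mathbb Z$. The pose function $e^{4ij\theta}$ is $W_2$-invariant and has error at most $\delta^2$ on every test, while $\operatorname{Err}=2$.

## 3 IMPLEMENTATION DETAILS

The test in setting (R) needs only forward passes. Algorithm 1 returns an unbiased estimate of $\operatorname{err}(\tau_n)$.

**Algorithm 1** Test a $W$-equivariant model

1. Draw objects $x_1,\dots,x_B$ and independent uniform rotations $g_1,\dots,g_B$.
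2. Render each $x_i$ in the poses $g_i$ and $\tau_ng_i$.
3. Return $\frac1B\sum_i\|\Phi(\tau_ng_i.x_i)-\tau_n.\Phi(g_i.x_i)\|^2$.

Theorem 2.1 holds for all weights at once, so it remains valid when this quantity is used as a training penalty.

**Limitations** The results concern mean squared errors on randomly posed inputs, and say nothing about an individual input. Strides and finite volumes break integer translations, in which case only setting (R) applies. The rotations $\tau_n^*$, $a$ and $b$ involve large unspecified constants. We do not claim that $25/6$ or the exponent $1/3$ is optimal.

## 4 RELATED WORKS

Equivariance errors are usually measured with sampled rotations (Cobb et al., 2021) or Lie derivatives (Gruver et al., 2023). Berndt & Stühmer (2026) penalize them through a projection onto the equivariant maps. Finzi et al. (2021) reduce exact linear constraints to generators and the Lie algebra, while Cesa et al. (2022, Appendix E) use random group elements.

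Lubotzky et al. (1986) first used Ramanujan bounds to distribute rotations. Parzanchevski & Sarnak (2018) developed this for the Platonic groups, and the upper bound for $\sigma$ in Lemma C.1 comes from their work. Our other Platonic constants follow by the same method. Bourgain & Gamburd (2012) and Benoist & de Saxcé (2016) prove spectral gaps for algebraic generators, without uniformity in the dimension.

The closest results are recent. Baer & Haah (2026) obtain dimension-independent gaps for continuous walks on $\mathrm{SU}(2^q)$ and $\mathrm{SO}(2^q)$. Anshu et al. (2026) combine these with expanders of Kassabov to obtain a uniform gap from 25 generators of $\mathrm{SU}(2^q)$, and from at most 5400 generators of $\mathrm{SU}(d)$. Our Lemma D.1 is an orthogonal counterpart, proved in the same spirit. Theorem 2.2 goes further: one double coset of the grid group has gap at least $6/25$ in every dimension, and another has gap tending to one. Theorem 2.4 reduces the number of generators to two, using the shift-and-commutator device of Neumann & Neumann (1959).

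The case $k=2$, $m=1$ of Theorem 2.3 is the gap of Kac's walk (Maslen, 2003; Carlen et al., 2003). Lemma B.1 is the triangle argument of Caputo (2008). Parallel Kac walks appear in Lu et al. (2024). To our knowledge, the exact gap for simultaneous blocks is new.

## 5 INSTANTIATION ON STEERABLE CNNS

Let $\mathrm I$ be the rotation group of the icosahedron whose vertices are the cyclic permutations of $(\pm1,0,\pm\varphi)$, where $\varphi=(1+\sqrt5)/2$. It meets $\mathrm O$ in the tetrahedral group $\mathrm T$. Let $\rho$ be the quarter turn about the first axis. For a closed subgroup $G$, write $\operatorname{err}(G)$ for the average of $\operatorname{err}$ over $G$.

**Proposition 5.1.** *The following hold in setting (R).*

1. *For $n=3$, Table 1 gives the smallest $C$ such that $\operatorname{Err}\le C\operatorname{err}(h)$ for all $G$-equivariant maps.*
2. *For each row of the table, an arbitrary map satisfies $\operatorname{Err}\le2C\operatorname{err}(h)+(4C+1)\operatorname{err}(G)$.*
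3. *For every $n\ge3$, a map equivariant to the 60-element group $\mathrm I^{(n)}$ satisfies $\operatorname{Err}\le25\operatorname{err}(W)$.*

Table 1: Optimal constants in three dimensions.

| Built-in group $G$ | Test rotation $h$ | $C$ |
|---|---|---|
| $\mathrm O$ | $\sigma$ | $12/(12-\sqrt{23})$ |
| $\mathrm O$ | any element of $\mathrm I\setminus\mathrm T$ | $8$ |
| $\mathrm I$ | $\rho$ | $5$ |
| $\mathrm{SO}(2)$ about the third axis | $\rho$ | $8/5$ |

Cesa et al. (2022, Appendix G) point out that an icosahedral model lacks some symmetries of the grid. The third row shows that these missing symmetries control all others. For an exactly icosahedral classifier, a random rotation changes the prediction at most five times as often as one quarter turn does. Part 2 covers voxel models whose icosahedral symmetry is approximate. These statements concern consistency, and do not by themselves predict accuracy.

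## 6 CONCLUSIONS

From dimension three on, the symmetries of the grid and one further rotation control the mean squared error under the whole continuous group. The constant is small and depends on neither the band-limit nor the dimension. Determining the best possible rate in part 3 of Theorem 2.1 remains open.

# APPENDIX

Section A collects the external results. Section B proves Theorem 2.3, and Sections C and D prove Theorem 2.2. Section E deduces Theorem 2.1 and Proposition 5.1. Section F proves Theorem 2.4.

## A Preliminaries

Real representations are complexified, and a group element also denotes the operator representing it. By the Peter–Weyl theorem, operator bounds for centered representations need only be checked on non-trivial irreps. The irreps of a direct product are the tensor products of irreps of its factors. We write $V_\ell$ for the irrep of $\mathrm{SO}(3)$ of dimension $2\ell+1$.

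**Quaternion Orders** Let $(G,\mathbb K)$ be $(\mathrm O,\mathbb Q(\sqrt2))$ or $(\mathrm I,\mathbb Q(\sqrt5))$. The unit quaternions covering $G$ span a maximal order $\mathcal O$ over the integers of $\mathbb K$. This order has class number one, and its units act on $\mathbb R^3$ through $G$. Its quaternion algebra is unramified at all finite primes (Voight, 2021). A prime ideal of norm $q$ is therefore the reduced norm of exactly $q+1$ right ideals $\alpha_0\mathcal O,\dots,\alpha_q\mathcal O$. Let $\bar\alpha$ denote the rotation defined by a quaternion $\alpha$.

**Theorem A.1** (Ramanujan Bound). *For every $\ell\ge1$, the Hecke operator $\sum_i\bar\alpha_i$ on the $G$-invariant vectors of $V_\ell$ has norm at most $2\sqrt q$.*

This combines the correspondence of Jacquet & Langlands (1970) with the bound of Blasius (2006) for Hilbert cusp forms of weight $(2\ell+2,2)$. See also Parzanchevski & Sarnak (2018, Sec. 3.2).

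**Theorem A.2** (Kassabov, 2007). *There is an absolute constant $C_0$ such that every alternating group $\mathrm{Alt}(k)$ has a generating set $S$ with $|S|\le C_0$ and*
$$\|v-P_{\mathrm{Alt}(k)}v\|\le C_0\max_{g\in S}\|gv-v\|$$
*for every vector of every unitary representation.*

**Theorem A.3** (Jeronimo et al., 2022). *Fix an alphabet of size $s$ and a constant $\lambda_0<1$. As $\eta\to0$, there is a list of at most $\eta^{-2-o(1)}$ words with the following property. Replace the letters by unitary matrices, of any common size, whose average has norm at most $\lambda_0$. Then the average of the resulting products has norm at most $\eta$.*

## B The Exact Gap of the Block Walk

Fix a non-trivial irrep of $\mathrm{SO}(n)$. For a set $S$ of coordinates, let $\mathrm{SO}(S)$ be its rotation group. For a pair $e$ of coordinates, put $h_e=1-P_{\mathrm{SO}(e)}$. Let $H_S=\sum_{e\subseteq S}h_e$. The operator $H=H_{\{1,\dots,n\}}$ is positive definite, because the coordinate plane rotations generate $\mathrm{SO}(n)$.

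**Lemma B.1** (after Caputo, 2008). *If $|S|=k\ge2$, then*

$$H_S^2=\frac{k+2}{4}H_S+A_S+B_S,\qquad A_S=\sum_{\substack{R\subseteq S\\|R|=3}}\Big(H_R^2-\frac54H_R\Big),\quad B_S=\sum_{\substack{e,f\subseteq S\\e\cap f=\emptyset}}h_eh_f,$$

*where $(e,f)$ is ordered. Every summand of $A_S$ and $B_S$ is positive semidefinite.*

*Proof.* Two distinct intersecting pairs lie in exactly one triple. Hence $H_S^2=H_S+\sum_R(H_R^2-H_R)+B_S$, and the identity follows from $\sum_RH_R=(k-2)H_S$. Disjoint pairs give commuting projections, so $h_eh_f\ge0$.

Decompose the representation under $\mathrm{SO}(R)$. On $V_0$ we have $H_R=0$. On $V_\ell$, the three operators $P_{\mathrm{SO}(e)}$ project onto unit zonal harmonics about orthogonal axes. Their mutual inner products equal the Legendre value $p_\ell(0)$, which lies in $[-\frac12,\frac38]$ for $\ell\ge1$. Their Gram matrix has eigenvalues $1+2p_\ell(0)$ and $1-p_\ell(0)$, both at most $\frac74$. Thus $H_R\ge\frac54$ on $V_\ell$. $\square$

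*Proof of Theorem 2.3.* Let $S_1,\dots,S_m$ be the random blocks, and set $N=\sum_iH_{S_i}$. We compare the first two moments of $N$ with $H$ and $H^2$.

A given pair lies inside a block with probability $p=\frac{mk(k-1)}{n(n-1)}$, so $\mathbb EN=pH$. Let $A$ and $B$ be the sums in Lemma B.1 for the set of all coordinates. Applying the lemma to each block gives

$$\mathbb EN^2=\frac{k+2}{4}\,pH+\alpha A+\beta B .$$

Here $\alpha$ is the probability that a given triple lies inside a block, and $\beta$ is the probability that two given disjoint pairs each lie inside a block:

$$\alpha=p\,\frac{k-2}{n-2},\qquad \beta=p\,\frac{(k-2)(k-3)+(m-1)k(k-1)}{(n-2)(n-3)}.$$

For $n=3$ we have $B=0$ and take $\beta=0$.

Put $c=p\frac{k+2}{n+2}$. Since $k\le n$, we have $\alpha\le c$. Let $f(x)=\frac{(x-2)(x-3)}{x+2}=x-7+\frac{20}{x+2}$. For $n\ge4$, the inequality $\beta\le c$ is equivalent to

$$(m-1)k\Big(1-\frac3{k+2}\Big)\le f(n)-f(k)=(n-k)\Big(1-\frac{20}{(n+2)(k+2)}\Big).$$

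This holds for $n\ge5$, because $n-k\ge(m-1)k$ and $20/(n+2)<3$. For $n=4$, our assumption forces $m=1$, and it holds again. Since $A,B\ge0$, we conclude that

$$\mathbb EN^2\le c\Big(\frac{n+2}4H+A+B\Big)=cH^2. \tag{3}$$

Let $Q=1-P_L$. The self-adjoint operator $N$ annihilates the $L$-invariant vectors, so $N=QN$. Given $v$, put $u=H^{-1}v$. The Cauchy–Schwarz inequality and Eq. 3 give

$$p\|v\|^2=\mathbb E\langle Nu,Qv\rangle\le\big(\mathbb E\|Nu\|^2\big)^{1/2}\big(\mathbb E\|Qv\|^2\big)^{1/2}\le\sqrt c\,\|v\|\big(\mathbb E\|Qv\|^2\big)^{1/2}.$$

Hence $\mathbb EQ\ge p^2/c=\gamma$, which proves Eq. 2. All choices of $L$ are conjugate under $W$, so $P_WP_LP_W=P_W(\mathbb EP_L)P_W$.

For equality, consider $\psi(y)=\sum_iy_i^4$ on the unit sphere. Averaging over $\mathrm{SO}(S)$, with $|S|=k$, turns $\sum_{i\in S}y_i^4$ into $\frac3{k+2}(\sum_{i\in S}y_i^2)^2$. Therefore

$$\mathbb EP_L\psi=\Big(1-\frac{km}n\Big)\psi+\frac3{k+2}\Big(\frac{km}n\psi+p(1-\psi)\Big)=(1-\gamma)\psi+\text{const}.$$

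Subtracting the mean of $\psi$ gives the required eigenvector. $\square$

## C From Three Dimensions to All Dimensions

**Lemma C.1.** *Let $\iota\in\mathrm I\setminus\mathrm T$. In every centered representation of $\mathrm{SO}(3)$, the following operators are self-adjoint and satisfy*

$$\|P_{\mathrm O}\sigma P_{\mathrm O}\|\le\frac{\sqrt{23}}{12},\qquad\|P_{\mathrm I}\rho P_{\mathrm I}\|\le\frac45,\qquad\|P_{\mathrm O}\iota P_{\mathrm O}\|\le\frac78 .$$

*On the mean-zero functions on $\mathrm{SO}(3)$, each bound is the supremum of the spectrum.*

*Proof.* Suppose that the reduced norm of $\alpha\in\mathcal O$ generates a prime of norm $q$, and that $G\bar\alpha G$ consists of $q+1$ cosets of $G$. The left translates of $\alpha\mathcal O$ by units then exhaust the ideals in Theorem A.1. The Hecke operator is thus $(q+1)P_G\bar\alpha P_G$.

For $G=\mathrm O$, take
$$\alpha=(\sqrt2-1)\mathbf i+\tfrac1{\sqrt2}(\mathbf j+\mathbf k)+\mathbf k.$$
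It represents $\sigma$ and has reduced norm $5-\sqrt2$, so $q=23$. Up to conjugation by $\mathrm O$, this is the gate $T_{24}$ of Parzanchevski & Sarnak (2018). They show that $\mathrm O$ and $\sigma$ generate the free product $\mathrm O*\mathbb Z/2$. The double coset therefore has 24 cosets, which gives the first bound.

For $G=\mathrm I$, take $\alpha=1+\mathbf i$. It represents $\rho$ and has reduced norm $2$, a prime of norm $q=4$. The rotation $\rho$ normalizes $\mathrm T$ but not $\mathrm I$, and $\mathrm T$ is maximal in $\mathrm I$. Thus $\mathrm I\cap\rho\mathrm I\rho^{-1}=\mathrm T$, and the double coset has five cosets. This gives the second bound. Both double cosets are closed under inversion, so both operators are self-adjoint.

Next, $\mathrm O=\mathrm T\sqcup\rho\mathrm T$. Since $\mathrm I$ acts doubly transitively on the five cosets of $\mathrm T$, we also have $\mathrm I=\mathrm T\sqcup\mathrm T\iota\mathrm T$. It follows that

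$$P_{\mathrm I}P_{\mathrm O}P_{\mathrm I}=\tfrac12P_{\mathrm I}+\tfrac12P_{\mathrm I}\rho P_{\mathrm I},\qquad P_{\mathrm O}\iota P_{\mathrm O}=\tfrac54P_{\mathrm O}P_{\mathrm I}P_{\mathrm O}-\tfrac14P_{\mathrm O}. \tag{4}$$

The positive operators $P_{\mathrm I}P_{\mathrm O}P_{\mathrm I}$ and $P_{\mathrm O}P_{\mathrm I}P_{\mathrm O}$ have the same norm, which is at most $9/10$. Hence $P_{\mathrm O}\iota P_{\mathrm O}$ is self-adjoint with spectrum in $[-\frac14,\frac78]$.

For sharpness we use the usual comparison with a tree. Let $(G,h)$ be $(\mathrm O,\sigma)$ or $(\mathrm I,\rho)$, and let $\Gamma$ be the group they generate. On the left $G$-invariant vectors of $\ell^2(\Gamma)$, the operator $(q+1)P_GhP_G$ is the adjacency operator of a $(q+1)$-regular graph. Counting closed walks shows that its norm is at least $2\sqrt q$, the value for the covering tree. Its entries are non-negative, so this norm is approached by Rayleigh quotients of finitely supported, non-negative, left $G$-invariant functions $a$.

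Given such an $a$, choose a real, mean-zero unit vector $u\in L^2(\mathrm{SO}(3))$. Make its support so small that its translates by $\operatorname{supp}a\cup h\operatorname{supp}a$ have disjoint supports. Then $v=\sum_ga(g)\,g.u$ is $G$-invariant, has mean zero, and has the same Rayleigh quotient as $a$. This proves sharpness of the first two bounds, and Eq. 4 transfers it to the third. $\square$

**Lemma C.2.** *Suppose that $P_{\mathrm O}hP_{\mathrm O}$ is self-adjoint of norm at most $\theta\le1$ on every $V_\ell$ with $\ell\ge1$. For $n\ge3$, in every centered representation of $\mathrm{SO}(n)$,*

$$\|P_Wh^{(n)}P_W\|\le1-\tfrac25(1-\theta).$$

*Proof.* Let $m=\lfloor n/3\rfloor$, $L=\mathrm{SO}(3)^m$ and $Y=P_{\mathrm O^m}h^{(n)}P_{\mathrm O^m}$. Since $\mathrm O^m\le W$, we have $P_Wh^{(n)}P_W=P_WYP_W$.

On an irrep of $L$, the operator $Y$ is a tensor product of $m$ operators $P_{\mathrm O}hP_{\mathrm O}$. It is thus self-adjoint, equals the identity on $L$-invariant vectors, and has norm at most $\theta$ on their orthogonal complement. For a $W$-invariant unit vector $v$, Theorem 2.3 gives

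$$|\langle Yv,v\rangle|\le\theta+(1-\theta)\|P_Lv\|^2\le1-(1-\theta)\gamma.$$

For $n=3$ we have $\gamma=1$. For $n\ge4$, the bound $3m\ge n-2$ gives $\gamma\ge\frac25\cdot\frac{n^2-4}{n^2-n}\ge\frac25$. $\square$

Since $\sqrt{23}/12<2/5$, the first bound of Theorem 2.2 follows.

## D A Rotation That Imitates the Haar Average

To construct $\tau_n^*$, we put a different rotation in each block. The grid group permutes the blocks, so each block effectively receives a random rotation from a list. We first need a short list with a uniform gap.

**Lemma D.1.** *There are absolute constants $s$ and $\lambda_0<1$ with the following property. For every $k\ge8$ divisible by 4, there is a list $\Sigma_k$ of $s$ elements of $\mathrm{SO}(k)$ whose average has norm at most $\lambda_0$ in every centered representation.*

*Proof.* Take the permutation matrices from Theorem A.2, a coordinate quarter turn, the rotation $\tau_k$, and a diagonal sign matrix $D$ with exactly $k/2$ negative entries.

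Every diagonal sign matrix of determinant one is a product of two $\mathrm{Alt}(k)$-conjugates of $D$. Hence every element of $W_k$ is a product of boundedly many factors, each an even permutation, $D$, or the quarter turn.

Suppose that a unit vector $v$ in a centered representation is moved by at most $\delta$ by each chosen element. By Theorem A.2, every element of $W_k$ moves it by at most $C\delta$, with $C$ absolute. Thus $v'=P_{W_k}v$ satisfies
$$\|v-v'\|\le C\delta,\qquad \|\tau_kv'-v'\|\le(2C+1)\delta.$$
The first bound of Theorem 2.2 gives $\|v'\|\le\frac32\|\tau_kv'-v'\|$. Therefore $\delta$ is bounded below by an absolute constant.

Add all inverses, and pad with identities to a fixed length so that at least half of the entries are identities. The average is then positive semidefinite and uniformly bounded away from one. $\square$

**Construction** Let $n$ be large and put $\eta=n^{-1/3}$. Theorem A.3, with the constants of Lemma D.1, gives a list of $M$ words. After repeating the list if necessary, $n^{2/3}\le M\le n^{2/3+o(1)}$. Set

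$$u=\big\lceil\sqrt{10M\log n}\,\big\rceil,\qquad m=M+u,\qquad k=4\Big\lfloor\frac n{4m}\Big\rfloor .$$

Then $m\le2M$, $k\ge n^{1/3-o(1)}$ and $n-km<4m$.

Evaluate the words on $\Sigma_k$ to obtain $g_1,\dots,g_M\in\mathrm{SO}(k)$. Their average has norm at most $\eta$ in every centered representation. Multiplying all of them on the left by one rotation preserves this property. Almost every such rotation ensures that no $g_i$ maps a non-zero integer vector to an integer vector, and we fix one. Finally, put $g_{M+1}=\dots=g_m=\tau_k$ and

$$\tau_n^*=\operatorname{diag}(g_1,\dots,g_m,\mathrm{Id}),\qquad \varepsilon_n=\eta+\frac{2u}M+\frac{4m}n+\frac3k=n^{-1/3+o(1)}.$$

For the finitely many remaining $n$, take $\tau_n^*=\tau_n$ and $\varepsilon_n=1$.

*Proof of the second bound of Theorem 2.2.* Let $L=\mathrm{SO}(k)^m$. The group $W$ contains $W_k^m$ and, since $k$ is even, all permutations of the blocks. Therefore $P_W\tau_n^*P_W=P_WYP_W$, where

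$$Y=\mathbb E_\pi\,P_{W_k^m}\operatorname{diag}(g_{\pi(1)},\dots,g_{\pi(m)},\mathrm{Id})\,P_{W_k^m}$$

and $\pi$ is a uniform permutation. The operator $Y$ is an average of elements of $L$. Consider an irrep of $L$ whose non-trivial factors are indexed by a set $J$ of size $j\ge1$. On this irrep,

$$Y=\mathbb E_\pi\bigotimes_{i\in J}P_{W_k}g_{\pi(i)}P_{W_k}.$$

*Case $j\ge u$.* Let $X$ count the $i\in J$ with $\pi(i)>M$. Each of these contributes a factor of norm at most $19/25<4/5$. For convex functions of a sum, sampling without replacement gives an expectation no larger than sampling with replacement (Hoeffding, 1963, Theorem 4). Hence

$$\|Y\|\le\mathbb E\,(4/5)^X\le\Big(1-\frac u{5m}\Big)^j\le e^{-u^2/(10M)}\le\frac1n.$$

*Case $j<u$.* Fix $i_0\in J$ and condition on the values of $\pi$ on $J\setminus\{i_0\}$. Then $\pi(i_0)$ is uniform over $m-j+1\ge M$ indices. The sum of the corresponding rotations differs from $g_1+\dots+g_M$ by at most $2u$ terms. Their average therefore has norm at most $\eta+2u/M$ on the factor $i_0$. The other factors are fixed contractions, so $\|Y\|\le\eta+2u/M$.

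The two cases show that $\|Y-P_L\|\le\eta+2u/M$. Theorem 2.3 gives
$$\|P_WP_LP_W\|\le1-\gamma\le\frac{4m}n+\frac3k.$$
Adding these bounds completes the proof. $\square$

## E From Representations to Networks

For $h\in\mathrm{SO}(n)$, let $\lambda(h)$ be the supremum of $\|P_WhP_W\|$ over centered representations. Let $d(h)$ be the rank of the lattice $\mathbb Z^n\cap h^{-1}\mathbb Z^n$.

**Lemma E.1.** *Let $n\ge3$ and let $\Phi$ be grid-equivariant. The limits in Eq. 1 exist, $\operatorname{Err}$ is twice the variance of $F$, and $\operatorname{err}(h)\le2\operatorname{Err}$ for every transformation $h$ of the setting. For a rotation $h$,*

$$|\operatorname{err}(h)-\operatorname{Err}|\le\begin{cases}\lambda(h)\operatorname{Err}&\text{in setting (R),}\\ \max\{\lambda(h),d(h)/n\}\operatorname{Err}&\text{in setting (E).}\end{cases}$$

*Proof.* By unitarity, $\operatorname{err}(h)=\mathbb E_g\|F(hg)-F(g)\|^2$. Grid equivariance makes $F$ left-invariant under the grid group.

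In setting (R), subtract the mean of $F$. Then $F$ is a $W$-invariant vector in a centered representation. We have $\operatorname{err}(h)=2\|F\|^2-2\operatorname{Re}\langle h.F,F\rangle$ and $\operatorname{Err}=2\|F\|^2$, and the claims follow. These two identities hold without grid equivariance as well.

In setting (E), write $g=(t,r)$ with translation $t$ and rotation $r$. The function $F$ is $\mathbb Z^n$-periodic in $t$. Use the norm of $L^2(\mathbb R^n/\mathbb Z^n\times\mathrm{SO}(n))$, subtract the mean, and expand
$$F(t,r)=\sum_{\xi\in\mathbb Z^n}e^{2\pi i\xi\cdot t}F_\xi(r).$$
Invariance gives $F_{w\xi}(wr)=F_\xi(r)$ for $w\in W$. Thus $F_0$ is $W$-invariant with mean zero, and $a_\xi=\|F_\xi\|$ is constant on $W$-orbits.

Distinct frequencies are asymptotically orthogonal on large balls. For a rotation $h$, this yields $\operatorname{err}(h)=2\|F\|^2-2\operatorname{Re}c(h)$, where

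$$c(h)=\sum_{\xi\in\mathbb Z^n\cap h^{-1}\mathbb Z^n}\big\langle F_{h\xi}(h\,\cdot),F_\xi\big\rangle. \tag{5}$$

This is immediate for trigonometric polynomials. It extends by density, because the mean square of a periodic function over large balls tends to its mean square over a period. Adding a translation to $h$ only multiplies the terms of Eq. 5 by phases. In all cases $|c(h)|\le\|F\|^2$.

For almost every rotation, only $\xi=0$ contributes, and that term integrates to zero over $h$. Hence $\operatorname{Err}=2\|F\|^2$ and $\operatorname{err}(h)\le2\operatorname{Err}$.

It remains to bound Eq. 5. The term $\xi=0$ has modulus at most $\lambda(h)a_0^2$. The average of $\xi\xi^{T}/|\xi|^2$ over a $W$-orbit is $\mathrm{Id}/n$. So any subspace $U$, with orthogonal projection $\Pi_U$, satisfies

$$\sum_{0\ne\xi\in U}a_\xi^2\le\sum_{\xi\ne0}a_\xi^2\frac{|\Pi_U\xi|^2}{|\xi|^2}=\frac{\dim U}n\sum_{\xi\ne0}a_\xi^2 .$$

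Apply this to the span of $\mathbb Z^n\cap h^{-1}\mathbb Z^n$ and to its image under $h$. By Cauchy–Schwarz, the other terms of Eq. 5 contribute at most $\frac{d(h)}n\sum_{\xi\ne0}a_\xi^2$. $\square$

*Proof of Theorem 2.1.* Suppose that $\xi$ and $\sigma\xi$ lie in $\mathbb Z^3$. Then $\xi+\sigma\xi$ is a rational vector on the axis spanned by $(2,1,1)+\sqrt2(-1,0,1)$, so it vanishes. Thus $\xi$ is orthogonal to this axis, and hence to both $(2,1,1)$ and $(-1,0,1)$. It follows that $d(\sigma)\le1$ and
$$d(\tau_n)\le n-2\lfloor n/3\rfloor\le3n/5.$$
Lemma E.1 and Theorem 2.2 now give $\operatorname{err}(\tau_n)\ge\frac6{25}\operatorname{Err}$, which proves part 1.

For part 2, use Lemma C.1 and $\frac13<\frac{\sqrt{23}}{12}$. Every function on $\mathrm{SO}(3)$ is a pose function: take $\mathcal X=\mathrm{SO}(3)$ with translations acting trivially, $x$ the identity, and invariant scalar outputs. Optimality therefore follows from the sharpness in Lemma C.1.

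For part 3, suppose that $\xi$ and $\tau_n^*\xi$ are integer vectors. By construction, $\xi$ vanishes on the first $M$ blocks. Thus $d(\tau_n^*)/n\le u/m+4m/n\le\varepsilon_n$, and Lemma E.1 applies. $\square$

*Proof of Proposition 5.1.* Subtract the mean of $F$. The best constant in part 1 is $1/(1-\mu)$, where $\mu$ is the supremum of the spectrum of $P_GhP_G$ on mean-zero functions. Lemma C.1 gives the first three rows. For the last row, $\mu=\max_{\ell\ge1}p_\ell(0)=3/8$.

For part 2, write $F=P_GF+R$. Then $\operatorname{err}(G)=2\|R\|^2$, and part 1 applied to $P_GF$ gives

$$\operatorname{Err}\le C\big(\|h.F-F\|+2\|R\|\big)^2+2\|R\|^2\le2C\operatorname{err}(h)+(4C+1)\operatorname{err}(G).$$

For part 3, put $G=\mathrm I^{(n)}$. Since $\mathrm T^{(n)}\le W$, we have
$$P_WP_GP_W=\tfrac15P_W+\tfrac45P_W\iota^{(n)}P_W.$$
Lemma C.2 with $\theta=7/8$ gives $\|P_WP_G\|^2\le\frac15+\frac45\cdot\frac{19}{20}=\frac{24}{25}$. For $G$-invariant $F$, this yields $\operatorname{err}(W)=2\|F\|^2-2\|P_WF\|^2\ge\operatorname{Err}/25$. $\square$

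## F Two Rotations Without Built-in Symmetry

*Proof of Theorem 2.4.* Let $s$ be as in Lemma D.1 and put $q=2^{2s+2}$. For $n\ge4q$, let $k=2\lfloor n/(2q)\rfloor$, so that $qk\le n\le2qk$. Define the overlapping coordinate sets $J_j=\{jk+1,\dots,jk+2k\}$, with indices modulo $n$.

Every element of a compact connected semisimple Lie group is a commutator (Gotô, 1949). We can therefore write the entries of $\Sigma_{2k}$ as $[g_{2i-1},g_{2i}]$ for $1\le i\le s$.

Let $a$ shift the coordinates cyclically by $k$, with the image of the last basis vector negated if this is needed for determinant one. Let $b$ act as $g_l$ on $J_{2^l}$ for $1\le l\le2s$, and as the identity elsewhere.

Fix $i$ and put $d=2^{2i-1}$. The rotation $a^dba^{-d}$ acts as $g_l$ on $J_{2^l+d}$. None of these sets wraps around, and those with distinct even indices are disjoint. Moreover, $2^l+d$ is a power of two only when $l=2i-1$. Hence $[a^dba^{-d},b]$ acts as $[g_{2i-1},g_{2i}]$ on $J_{2^{2i}}$ and trivially elsewhere. After conjugating by a power of $a$, each entry of $\Sigma_{2k}$, placed on $J_0$, is a word of bounded length in $a$ and $b$.

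Suppose that $a$ and $b$ move a vector $v$ by at most $\delta$. By Lemma D.1, $v$ is within $O(\delta)$ of an $\mathrm{SO}(J_0)$-invariant vector. Conjugating by powers of $a$ shows that every element of $\mathrm{SO}(J_j)$, for $0\le j\le2q$, moves $v$ by $O(\delta)$. All implied constants are absolute.

These subgroups generate $\mathrm{SO}(n)$ in boundedly many steps. Indeed, let $A$ and $B$ be intersecting coordinate sets with $|B\setminus A|\le|A\cap B|$. We claim that

$$\mathrm{SO}(A\cup B)=\mathrm{SO}(A)\,\mathrm{SO}(B)\,\mathrm{SO}(A).$$

Take $g\in\mathrm{SO}(A\cup B)$ and put $E=\mathbb R^{B\setminus A}$. Some $x\in\mathrm{SO}(A)$ moves the projection of $gE$ onto $\mathbb R^A$ into $\mathbb R^{A\cap B}$, so that $xgE\subseteq\mathbb R^B$. Since $\dim E<|B|$, some $y\in\mathrm{SO}(B)$ makes $yxg$ the identity on $E$. Then $yxg\in\mathrm{SO}(A)$, which proves the claim.

Apply the claim with $A=J_0\cup\dots\cup J_{j-1}$ and $B=J_j$, for $1\le j\le2q$. These sets cover all coordinates, so every rotation moves $v$ by $O(\delta)$. Taking $v=F$ proves the inequality.

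Finally, a single rotation lies in a maximal torus, so it fixes a non-zero vector of the centered representation $\mathfrak{so}(n)$. A corresponding matrix coefficient is a non-constant pose function with zero error under that rotation. $\square$
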